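# A Short Proof that StablePETI Identifies Program Extensions under Convergent Guard Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Manevich and Shoham (2018) introduced StablePETI, a state-merging algorithm that learns imperative programs from positive traces. Their main theorem says that it identifies in the limit an extension of every program in a class $SigReg$, defined through strongly deterministic programs and extensions. We give a short, complete proof under the assumption used in their proof sketch, that guard inference converges in the limit. The proof shows that the algorithm eventually always returns an automaton of bounded size, and then applies the pigeonhole principle. We also show that the assumption cannot be dropped: the theorem fails for their Java-like language with unbounded integers. A variant that bounds the size of guards during the search converges for that language too.

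**Keywords:** Identification in the Limit, Program Extensions, State Merging

## 1. Introduction

We study the convergence of an algorithm that learns a program from its terminating executions. The learner must find an *extension* of the target: a program that reproduces all these executions and is unconstrained on other inputs. The algorithm of Manevich and Shoham (2018), henceforth MS, merges nodes of a prefix tree and then infers guards for the resulting automaton. Their Theorem 15 asserts convergence for every target in $SigReg$.

**The Original Argument.** MS define control-flow complete samples and state that merging on such a sample yields the control structure of an extension. This is their Theorem 12, whose proof is deferred to a full version. They then sketch two cases, according to the signature length at which the algorithm settles. We know of no other published proof.

**Success Instead of Correctness.** There is no need to show that the algorithm makes the right merges. It is enough that its search succeeds, with an answer of bounded size. Some control structure then recurs infinitely often, and a recurring structure accommodates every trace. This removes Theorem 12, the complete samples, and the case distinction.

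We prove the following:

- StablePETI identifies an extension of every program in $SigReg$, provided guard inference converges (Theorem 8). The conditions we place on guard inference follow from those of MS. Two conventions for reading their definitions are stated in Sections 3 and 4: the extension in the definition of $SigReg$ is strongly deterministic, and the search uses completed partitions.
- Without convergent guard inference the theorem is false, already for the language Jminor of MS with unbounded integers (Proposition 9).
- If the guards are closed under Boolean operations and exhausted by a chain of finite sets, a small change to the search makes the convergence assumption unnecessary (Theorem 10).

**Outline.** Sections 2 and 3 recall the problem and the class. Section 4 describes merging and proves the only lemma, and Section 5 derives the theorem. Section 6, on which the proof does not depend, examines the assumptions. Section 7 covers earlier work.

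## 2. Programs and Problem Statement

Fix a set of *stores*, a finite set $\mathsf{Cmd}$ of *commands*, and a possibly infinite set $\mathsf{Grd}$ of *guards*. Commands denote functions on stores and guards denote predicates. For $u\in\mathsf{Cmd}^*$, let $u(s)$ be the result of executing $u$ on the store $s$.

**Definition 1 (Program)** A *program* has finitely many locations, including an initial location $q_0$ and a final location $q_F$. It has finitely many transitions $q\xrightarrow{g/c}q'$, none leaving $q_F$. Such a transition is *enabled* by the stores that satisfy $g$, and taking it executes $c$.

A program is *deterministic* if at each location every store enables at most one transition. It is *strongly deterministic* if, in addition, $q$ and $c$ determine $q'$.

A word $u$ *leads to* $q$ if it is the command sequence of a path from $q_0$ to $q$. In a strongly deterministic program, a word leads to at most one location. A pair $(s,u)$ is a *trace* of $P$ if the run from $q_0$ on store $s$ executes $u$ and arrives at $q_F$. A program $H$ *extends* $P$ if $\mathsf{Traces}(P)\subseteq\mathsf{Traces}(H)$.

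**Definition 2 (Identification)** An algorithm *identifies an extension of $P$ in the limit* if, for every enumeration $\tau_1,\tau_2,\dots$ of $\mathsf{Traces}(P)$, its output on $\tau_1,\dots,\tau_n$ is one fixed extension of $P$ for all large $n$.

Enumerations may contain repetitions. We write $E_n=\{\tau_1,\dots,\tau_n\}$.

## 3. The Class of Targets

Let $\mathit{Halt}$ be a new symbol, and let $v|_k$ denote the first $k$ letters of $v\cdot\mathit{Halt}\cdot\mathit{Halt}\cdots$. For a word $u$ and a location $q$ of a program $P$, put

$$Gen_k(u,q)=\{\,v|_k : (s,uv)\in\mathsf{Traces}(P),\text{ and the run on }s\text{ is at }q\text{ after }u\,\}.$$

The *$k$-signature* of $q$ is $sig_k(P,q)=\bigcup_u Gen_k(u,q)$. Maximality of signatures always refers to inclusion.

**Definition 3 ($SigReg$)** A strongly deterministic program $P$ belongs to $SigReg_k$ if both of the following hold.

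- **(R)** For each transition $q_1\xrightarrow{g/c}q_2$, some word $u$ satisfies $sig_k(P,q_1)\subseteq Gen_k(u,q_1)$ and $sig_k(P,q_2)\subseteq Gen_k(uc,q_2)$.
- **(W)** $P$ has a strongly deterministic extension $W$, called a *witness*, whose $k$-signatures are the maximal $k$-signatures of $P$, and in which $sig_k(W,q)\subseteq sig_k(W,q')$ implies $q=q'$.

A program belongs to $SigReg$ if it has the same traces as a member of some $SigReg_k$ with $k\ge1$.

We pad the words in $Gen_k$ with $\mathit{Halt}$, as Example 4 of MS requires. MS impose strong determinism on targets and describe the witness as a quotient of the target. We read the requirement as covering the witness too. Example 1 below shows that their theorem is false otherwise.

## 4. Control-flow Inference

### 4.1. Prefix Trees and Candidates

Let $E$ be a finite nonempty set of traces of a strongly deterministic program, and let $\ell(E)$ be the length of its longest command sequence. The *nodes* of the prefix tree of $E$ are the prefixes of these sequences. The set of full sequences is denoted by $F$. The $j$-signature of a node $u$ is

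$$sig_j(E,u)=\{\,v|_j:(s,uv)\in E\,\},$$

and that of a set of nodes is the union of the signatures of its members.

**Definition 4 (Candidate)** A partition of the nodes is *completed at level $j$* if:

1. $F$ is a block;
2. nodes with the same maximal $j$-signature share a block; and
3. every block contains a node whose $j$-signature is maximal and includes those of the other nodes in the block.

Given such a partition, merge blocks until the block $[uc]$ is determined by $[u]$ and $c$. Suppose $F$ is still a block, and the blocks have the same maximal $j$-signatures as the nodes. Then the automaton with transitions $[u]\xrightarrow{c}[uc]$, initial location $[\epsilon]$ and final location $F$ is a *candidate at level $j$*.

Condition 3 is the completion step required in Section 4.2 of MS, although their pseudo-code does not display it. By conditions 2 and 3, there are no more blocks than maximal signatures. Hence

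$$\text{a candidate at level } j \text{ has at most } 2^{(|\mathsf{Cmd}|+1)^j}\text{ locations.}\tag{1}$$

A *clustering* assigns a set of stores to each command. At each non-final location $q$, a candidate $K$ for $E$ has the clustering

$$SC_q^{K,E}(c)=\{\,u(s):(s,ucv)\in E,\text{ and }u\text{ leads to }q\text{ in }K\,\}.$$

A location of a deterministic program *realizes* a clustering $SC$ if every store in $SC(c)$ enables a transition with command $c$ there, for every $c$.

### 4.2. Existence of a Candidate

**Lemma 5** *Let $P\in SigReg_k$ have witness $W$, and fix an enumeration of its traces. For all large $n$, the sample $E_n$ has a candidate at level $\min(k,\ell(E_n))$ whose clusterings are realized by locations of $W$.*

**Proof** Write $S_q=sig_k(W,q)$. Since $W$ is a strongly deterministic extension, each node $u$ leads to a unique location $\lambda(u)$ of $W$, and

$$sig_k(E_n,u)\subseteq S_{\lambda(u)}.\tag{2}$$

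Each $S_q$ is the signature of some location $p$ of $P$, and $S_q\subseteq Gen_k(u_q,p)$ for some word $u_q$. This follows from (R) if a transition enters $p$, and otherwise holds with $u_q=\epsilon$. The sets $S_q$ are finite, so for all large $n$ we have $S_q\subseteq sig_k(E_n,u_q)$ for every $q$. As $P$ has a trace, its maximal signatures are nonempty, so each $u_q$ is a node.

Whenever a node $u$ satisfies $S_q\subseteq sig_k(E_n,u)$, (2) gives

$$S_q\subseteq sig_k(E_n,u)\subseteq S_{\lambda(u)}.$$

By (W), $\lambda(u)=q$, and both inclusions are equalities. Thus the maximal signatures of nodes are exactly the sets $S_q$. Moreover, $\lambda^{-1}(q)$ contains every node of signature $S_q$, including $u_q$, and itself has signature $S_q$.

Partition the nodes by $\lambda$. Full sequences lead to $q_F$, and other nodes have a child and so do not. Hence $F$ is a block, and the partition is completed at level $k$. No further merging occurs, because $\lambda(u)$ and $c$ determine $\lambda(uc)$. We therefore have a candidate. The location $q$ realizes the clustering at $\lambda^{-1}(q)$, since $W$ runs every trace in $E_n$.

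Finally, if $k>\ell=\ell(E_n)$, the $k$-signature of each node is its $\ell$-signature with $\mathit{Halt}^{k-\ell}$ appended to every word. Levels $k$ and $\ell$ then have the same candidates. ∎

## 5. Guard Inference

An assignment $\Gamma:\mathsf{Cmd}\to\mathsf{Grd}$ is *valid* for a clustering $SC$ if its guards are mutually exclusive and each store in $SC(c)$ satisfies $\Gamma(c)$. Let $K$ be a candidate for $E$. At each non-final location $q$, label the outgoing transitions using an assignment valid for $SC_q^{K,E}$, and call the resulting program $H$. Then

$$E\subseteq\mathsf{Traces}(H).\tag{3}$$

Indeed, each trace in $E$ follows a path of $K$ to the final location, and each store on the way lies in the cluster of the next command.

**Definition 6 (Convergent Guard Inference)** A procedure InfGuards on finite clusterings is *convergent* if both of the following hold.

- **(G1)** It returns a valid assignment or $\bot$. It does not return $\bot$ on a clustering realized by a location of some deterministic program.
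- **(G2)** If it succeeds on each of $SC_1\subseteq SC_2\subseteq\cdots$, then $\mathsf{InfGuards}(SC_i)$ is valid for $\bigcup_j SC_j$ for all large $i$.

MS assume at least this much. They require a valid assignment whenever the clusters are pairwise disjoint, and $\bot$ otherwise. This gives (G1), since realized clusterings have disjoint clusters. Their proof also assumes that guards are inferred in the limit (their Definition 14). Applied to $\bigcup_j SC_j$, whose clusters are disjoint, this gives (G2).

When $\mathsf{Grd}$ is finite, (G2) already follows from (G1). Each of the finitely many assignments that are invalid for the union is invalid for $SC_i$ once $i$ is large.

**Stabilization.** We can now state the algorithm.

**Definition 7 (PETI and StablePETI)** For $j=0,\dots,\ell(E)$, $\mathsf{PETI}(E)$ examines the candidates at level $j$, in any order. It returns the first one for which InfGuards succeeds on every clustering, labelled with the inferred guards. If there is none, it returns $\bot$.

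Put $H_m=\mathsf{PETI}(E_m)$. On $\tau_1,\dots,\tau_n$, StablePETI returns the first program among $H_1,\dots,H_n$, say $H_m$, that has $\tau_{m+1},\dots,\tau_n$ among its traces.

MS begin PETI by checking that no store is followed by two different commands at one node. This check always passes here: in a strongly deterministic target, the node determines the location, and the location and store determine the next command.

**Theorem 8 (MS, Theorem 15)** *If InfGuards is convergent, then StablePETI identifies in the limit an extension of every $P\in SigReg$.*

**Proof** Only the traces of $P$ matter, so assume $P\in SigReg_k$ and fix an enumeration. By Lemma 5 and (G1), for all large $n$, PETI returns a program $H_n$ found at a level at most $k$. By (1), these programs have a bounded number of locations. Hence, up to renaming locations, a single candidate $K$ underlies $H_n$ for all $n$ in an infinite set $I$.

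At each non-final location $q$ of $K$, the clusterings $SC_q^{K,E_n}$ increase with $n\in I$, and InfGuards succeeds on them. Since there are finitely many locations, (G2) gives an $m\in I$ such that the assignments used in $H_m$ are valid for all these clusterings. By (3), $E_n\subseteq\mathsf{Traces}(H_m)$ for every $n\in I$. So $H_m$ extends $P$.

Now let $m$ be the least index for which $H_m$ extends $P$. StablePETI never rejects $H_m$. Each earlier $H_i$ is either $\bot$ or lacks some trace $\tau_t$. In the latter case $t>i$ by (3), so $H_i$ is rejected once $n\ge t$. Thus StablePETI returns $H_m$ for all large $n$. ∎

## 6. Examining the Assumptions

**Guards.** Jminor is the Java-like language of MS. Its expressions use variables, fields, constants and the integer operations `+`, `-`, `*`, `/`. Its guards are Boolean combinations of `==` and `<` tests. As in their semantics, integers are unbounded. We fix finitely many variables and fields, and count a test that raises an error as false.

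**Proposition 9** *In Jminor there are a program $P\in SigReg_2$ and an enumeration of its traces on which StablePETI never returns an extension. This holds for every InfGuards satisfying (G1), and for the decision-tree procedure of MS.*

**Proof** Let $a$ be `x=x/2`, let $b$ be `x=(x-1)/2`, and let $r$ be `return x`. Parity is expressible by comparing `x/2*2` with `x`. The transitions of $P$ are

$$q_0\xrightarrow{x=1\,/\,r}q_F,\qquad q_0\xrightarrow{x>1,\text{ even}\,/\,a}q_1,\qquad q_0\xrightarrow{x>1,\text{ odd}\,/\,b}q_1,\qquad q_1\xrightarrow{x>1\,/\,a}q_0.$$

Each execution of $a$ or $b$ deletes the last binary digit of $x$. Along a trace, $x$ therefore has an odd number of digits at $q_0$ and an even number at $q_1$. In particular, the value of $x$ determines the next command.

The command sequences of traces are exactly the words in $(aa+ba)^*r$. The 2-signatures are

$$\{aa,\ ba,\ r\,\mathit{Halt}\},\qquad\{aa,\ ab,\ ar\},\qquad\{\mathit{Halt}^2\}.$$

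They are incomparable, and every word leading to a location generates its whole signature. So $P\in SigReg_2$, with itself as witness.

Start the enumeration with the inputs $x=1,4,5$, whose sequences are $r$, $aar$, $bar$. Neither $H_1$ nor $H_2$ contains $b$. For $n\ge3$, level 0 has no candidate, and the root has 1-signature $\{a,b,r\}$. The only candidate at level 1 thus has two blocks, $F$ and the rest. Guard inference succeeds on it, because tests `x==1+...+1` separate the finite clusters.

Suppose the resulting $H_n$ extends $P$, and consider its guard for $b$ on the stores $[x\mapsto y]$ with $y>1$ odd. The guard must hold when $y$ has an odd number of digits. It must fail when $y$ has an even number, since $P$ reaches that store from input $2y$ and then executes $a$. Its truth value is therefore not eventually periodic in $y$.

However, every Jminor guard is eventually periodic on the stores $[x\mapsto y]$. By induction, each expression is, on each residue class of a suitable modulus, eventually undefined or eventually a rational polynomial in $y$. Only division needs an argument (compare Chen et al., 2012, Section 4). A quotient of polynomials with nonzero denominator equals $h(y)+o(1)$, where $h$ is a rational polynomial. Both the quotient and the error term have eventually constant sign, and the fractional part of $h(y)$ is periodic. On finer residue classes, the truncated quotient is thus eventually $h(y)$ plus a constant. Comparisons between polynomials are eventually constant, so every guard is eventually periodic, a contradiction. ∎

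The failure arises because PETI keeps a wrong control structure and fits it with ever larger guards. Bounding the guards prevents this.

Suppose $\mathsf{Grd}$ is closed under Boolean operations and is the union of finite sets $\mathsf{Grd}_1\subseteq\mathsf{Grd}_2\subseteq\cdots$, as in Jminor. On $E_n$, let *bounded PETI* try, for $d=1,\dots,n$, all candidates at levels at most $d$. For each clustering and each command, it searches $\mathsf{Grd}_d$ for a guard that is true on that command's cluster and false on the other clusters. It makes the guards exclusive by conjoining each with the negations of its predecessors, and returns the first candidate for which all searches succeed.

**Theorem 10** *For such a guard language, StablePETI with bounded PETI in place of PETI identifies in the limit an extension of every $P\in SigReg$.*

**Proof** Assume $P\in SigReg_k$ with witness $W$. Choose $d\ge k$ so that, for each location of $W$ and each command $c$, $\mathsf{Grd}_d$ contains the disjunction of the guards on the outgoing $c$-transitions (*false* if there are none). By Lemma 5, for all large $n$ the search succeeds by round $d$. By (1), its outputs then range over a finite set of programs. One of them occurs infinitely often, and it extends $P$ by (3). The last paragraph of the proof of Theorem 8 applies unchanged. ∎

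**Witnesses.** The following example shows that a merely deterministic witness does not suffice.

**Example 1** Take the stores $0,1,2,e0,e1,e2,f0$, with every set of stores as a guard. The commands $e$ and $f$ delete a leading letter, while $a$ and $b$ do nothing. Let $P$ be the prefix tree, with its leaves merged, of the traces

$$(0,a),\quad(e0,ea),\quad(e1,eb),\quad(e2,ea),\quad(f0,fb).$$

It satisfies (R) for $k=1$, and its maximal 1-signatures are $\{a,e,f\}$, $\{a,b\}$ and $\{\mathit{Halt}\}$. The program

$$q_0\xrightarrow{\{0\}/a}q_F,\quad q_0\xrightarrow{\{e0\}/e}q_0,\quad q_0\xrightarrow{\{e1,e2\}/e}p,\quad q_0\xrightarrow{\{f0\}/f}p,\quad p\xrightarrow{\{2\}/a}q_F,\quad p\xrightarrow{\{0,1\}/b}q_F$$

is deterministic and meets every requirement in (W) except strong determinism.

On the full sample, level 0 has no candidate, and levels 1 and 2 must merge the node $f$ with the node $e$. The store $0$ then lies in the clusters of both $a$ and $b$, so PETI fails. If $(f0,fb)$ is the last trace to appear, no earlier output contains $f$, and StablePETI never returns an extension.

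## 7. Related Work

The ingredients of the proof come from three lines of research.

**Inference from Traces.** The class, the algorithm and the statement of Theorem 8 are due to MS. Their sketch already uses the finiteness of the set of control structures together with convergence of guard inference. Our simplification is that the existence of a candidate (Lemma 5) is all this argument needs. Biermann and Krishnaswamy (1976) gave an earlier convergent method for constructing programs from example computations.

**Inductive Inference.** The last paragraph of the proof of Theorem 8 is Gold's (1967) identification by enumeration, applied to the list $H_1,H_2,\dots$. Enumerating all programs would also learn extensions, but that is a different algorithm and says nothing about StablePETI. Increasing a size bound, as in Theorem 10, is a standard form of the same idea. Convergence to an extension of a partial function goes back to Blum and Blum (1975).

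**Automata Learning.** Signatures are closely related to the $k$-tails of Biermann and Feldman (1972). Grouping prefixes by the state they reach in a reference automaton, as in Lemma 5, is the usual way to locate that automaton among the quotients of a prefix tree (Dupont et al., 1994). For symbolic automata, Fisman et al. (2022) relate efficient identification to efficient learnability of the guard algebra. Proposition 9 concerns a different obstacle: the target's own guards are simple, but a premature merge calls for a guard that the language cannot express.
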